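\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}

\title{\bf Inner approximations of the region of attraction without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones introduced a hierarchy of linear matrix inequalities (LMIs) that approximates from the inside the finite-time region of attraction (ROA) of a polynomial system. We determine how its relaxation order must grow with the state dimension $n$. With the original volume objective, the hierarchy can return the empty set up to an order proportional to $n$. Once the objective is replaced by two linear constraints, an order $O(\delta^{-1/2}\log(m/\delta))$ certifies all initial states that satisfy the $m$ state and target constraints with margin $\delta$. The constant depends on the degree and on a norm of the vector field, but not on $n$. No stability, sparsity or weak coupling is assumed, and the bound is optimal. For fixed $\delta$, the LMI has size polynomial in $n$ on the Euclidean ball with fixed $m$, and also for networks on arbitrary graphs of bounded degree. With $p$ time-varying inputs an order $O(p+\log m)$ suffices for fixed $\delta$, which is again optimal. As a consequence, the moment hierarchy for terminal-cost optimal control with inactive state constraints converges at a rate independent of the number of states.
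\end{abstract}

\section{Introduction}

The region of attraction (ROA) of a constrained system consists of the initial states whose trajectories respect the constraints and arrive in a target set at the final time. Building on \cite{roa}, Korda, Henrion and Jones \cite{inner} showed that for polynomial data it can be approximated from the inside by a hierarchy of linear matrix inequalities (LMIs). Each LMI returns a sublevel set of one polynomial, together with a sum-of-squares (SOS) proof that this set lies in the ROA. They name the curse of dimensionality as the limitation of the method. The LMI of order $k$ in $n$ states has size $n^{O(k)}$, so the question is how fast $k$ has to grow with $n$.

The available theory does not answer this question. Convergence rates for dynamical hierarchies \cite{rates,stl} treat the dimension as fixed. So do the optimal effective Positivstellens\"atze announced in \cite{optimal}, and the recent completeness theorem \cite{xue} gives no degree bound. The sparse hierarchy of \cite{tacchi} has no convergence guarantee, and the decomposition of \cite{sk} gives no reduction for strongly connected networks. The closest result that we know is \cite{peet}, where Picard iteration is used to bound the degree of an SOS Lyapunov function in terms of Lipschitz and decay constants. It requires exponential stability, and it neither bounds the degree of a certificate of decrease nor approximates the ROA.

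In this paper we show that the curse is real for the LMI of \cite{inner} (Theorem~\ref{thm:curse}), but that it is caused by the objective alone. The constraints of that LMI can certify the whole ROA, up to a prescribed margin, at an order which is logarithmic in the number of constraints and otherwise independent of the dimension. Two extra constraints force every feasible point to do so (Theorem~\ref{thm:main}). Alternatively one can keep the objective and integrate it over a box of initial states, at a polylogarithmic order (Theorem~\ref{thm:box}). We then treat time-varying disturbances, a direction proposed in \cite{inner}, and find that the order is linear in the number of \emph{inputs} (Theorem~\ref{thm:robust}). Three examples show that the logarithm, the dependence on the margin in Theorem~\ref{thm:main}, the exponential dependence on the horizon and the linear dependence on the inputs are all necessary.

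The idea of \cite{inner} to work with the complement of the ROA is essential here. The complement is a union of failure events, one per constraint, so certificates for these events can simply be added. The difficulty is that each certificate must hold on the entire constraint set, including the states whose trajectories blow up. We overcome it by constructing polynomial first integrals with an exponentially small defect, and we write all SOS identities explicitly.

Several ingredients are borrowed. The short-time estimate of the Lie series is classical in Carleman linearization \cite{forets}. Continuation of such series in time appears in \cite{zhu} and, with a count of connected clusters, in \cite{wild}. Sums of Chebyshev polynomials were used in \cite{ks} to describe intersections of halfspaces with a margin. The proof of Theorem~\ref{thm:box} is inspired by Bazzi's sandwiching polynomials \cite{bazzi}, and averaging high powers over input sequences is familiar from the joint spectral radius \cite{pj}.

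\section{Problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t)),\qquad x(t)\in\R^n,\qquad t\in[0,1],
\end{equation}
with a polynomial vector field\footnote{A final time $T$ is reduced to $1$ by replacing $f$ with $Tf(Tt,x)$. For a time-invariant system the constant $L$ below is therefore proportional to $T$.} $f$. The constraint set and the target set are
\[
X:=\{x\::\: g_{X,j}(x)>0\ \ \forall j\},\qquad X_T:=\{x\in X\::\: g_{T,j}(x)>0\ \ \forall j\},
\]
where $g_X$ and $g_T$ are tuples containing $m$ polynomials in total. We assume that $g_X$ includes either the $n$ polynomials $(1-x_i^2)/2$ or the polynomial $(1-|x|^2)/2$. The corresponding set $K\supset X$ is the \emph{cube} $[-1,1]^n$ or the closed Euclidean unit \emph{ball}, and these polynomials are called its generators.

\subsection{Region of attraction (ROA)}

The ROA and its part with margin $\delta\in(0,1/2]$ are
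\begin{align*}
X_0&:=\{x(0)\::\: x(t)\in X\ \ \forall t\in[0,1],\ \ x(1)\in X_T\},\\
X_0^\delta&:=\{x(0)\::\: g_{X,j}(x(t))\ge\delta\ \ \forall t\in[0,1],\ \ g_{T,j}(x(1))\ge\delta\ \ \forall j\},
\end{align*}
where $x(\cdot)$ solves (\ref{sys}). Every compact subset of $X_0$ lies in some $X_0^\delta$. Our goal is a certified polynomial sublevel set lying between $X_0^\delta$ and $X_0$.

\subsection{Size of the data}

To compare systems of different dimensions we need a norm. On the cube, an \emph{atom} is a monomial in $(t,x)$ with a sign. On the ball, an atom is a polynomial $t^i\langle x^{\otimes j},Ax^{\otimes l}\rangle$, where the matrix $A$ has spectral norm at most one. For $q\in\R[t,x]$ let
\[
\|q\|:=\min\Big\{\sum_i c_i\::\: q=\sum_i c_ia_i,\ \ c_i\ge0,\ \ a_i\text{ atoms}\Big\}.
\]
On the cube this is the sum of the absolute values of the coefficients. A product of atoms is an atom, so the norm is submultiplicative, and $|q|\le\|q\|$ on $[0,1]\times K$. Atoms are homogeneous, so $\|q\|$ is the sum of the norms of the homogeneous parts $q^{(j)}$. We also write $\|q\|_R:=\sum_jR^j\|q^{(j)}\|$.

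\begin{assumption}\label{ass}
All data have degree at most $d$, where $d\ge2$, and $\|g_{X,j}\|,\|g_{T,j}\|\le1$. A number $L\ge1$ bounds the vector field as follows. On the cube, $\|f_i\|\le L$ for every $i$. On the ball, $f=\sum_{i,l}t^iF_{i,l}\,x^{\otimes l}$ with matrices $F_{i,l}$ whose spectral norms sum to at most $L$.
\end{assumption}

Every system satisfies this assumption for some $L$ once the constraints are scaled. What matters is that $L$ does not grow with $n$ for, e.g., networks in which the total coupling weight at each node is bounded, including all-to-all networks.

Let $\cL v:=\partial v/\partial t+\mathrm{grad}\,v\cdot f$. Applied to an atom, $\cL$ replaces one factor at a time by its time derivative. On the ball this multiplies $A$ by matrices of the form $I\otimes F_{i,l}\otimes I$ or their transposes. Hence, in both cases,
\begin{equation}\label{eq:L}
\|\cL q\|\le L\,(\deg q)\,\|q\|,\qquad \deg\cL q\le\deg q+d .
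\end{equation}

\section{Approximate first integrals}

In this section we show how to transport a polynomial along the flow, with an error small enough to be absorbed by an SOS certificate.

\paragraph{Notation} The letter $C$ denotes constants that depend only on $d$ and $L$ and may change from line to line. The Chebyshev polynomials are $T_l$. We write $\cQ_k(q_1,q_2,\ldots)$ for the cone of sums $\sigma_0+\sum_i\sigma_i\tilde q_i$ with SOS multipliers $\sigma_i$ and all terms of degree at most $2k$. Here the $\tilde q_i$ range over the listed polynomials, $t(1-t)$ and the generators of $K$. If the list is empty we write $\cQ_k$, and we drop $k$ when degrees are counted separately. Membership in these cones is an LMI constraint. Note that $1-t=(1-t)^2+t(1-t)\in\cQ_1$. We use freely that a finite-dimensional convex cone contains the integral of any integrable function with values in it.

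\begin{lemma}\label{lem:cert}
(a) For every $q\in\R[t,x]$ we have $\|q\|-q\in\cQ_{\deg q}$.

(b) Let $\rho(\tau;t,x)$ have total degree at most $k$, with $\|\rho(\tau;\cdot)\|\le\eta$ for all $\tau\in[0,1]$. Then $2(k+1)\eta-\rho(t;t,x)\in\cQ_k$ and $\|\rho(t;t,x)\|\le2(k+1)6^k\eta$.

(c) Let $\|g\|\le1$, $\deg g\le d$, and let $\pi$ be univariate of degree at most $2N$. If $\pi\ge0$ on $(-\infty,0]$, then $\pi(g)\in\cQ_{dN}(-g)$. If $\pi\ge0$ on $[\delta,1]$, then $\pi(g)\in\cQ_{dN+d}(g-\delta)$. If $\pi\ge0$ on $[-1,1]$, then $\pi(g)\in\cQ_{dN+d}$.
\end{lemma}
\begin{proof}
Every atom has the form $\langle y,Az\rangle$, where $A$ is a contraction and $y,z$ are tensor products of factors $\zeta$ with $1-|\zeta|^2\in\cQ_{\deg\zeta}$. The factors are $t$ and $x_i$ on the cube, and $t$ and $x$ on the ball. Part (a) follows from the identities
\begin{align*}
1-|y\otimes\zeta|^2&=(1-|y|^2)+|y|^2(1-|\zeta|^2),\\
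2-2\langle y,Az\rangle&=|y-Az|^2+(|z|^2-|Az|^2)+(1-|y|^2)+(1-|z|^2).
\end{align*}
The same argument allows an extra factor $T_l(2t-1)$, since $1-T_l(2t-1)^2$ is $t(1-t)$ times a square. Expand $\rho=\sum_{l\le k}T_l(2\tau-1)\rho_l(t,x)$. Then $\deg\rho_l\le k-l$, and the integral formula for Chebyshev coefficients gives $\|\rho_l\|\le2\eta$. Together with $\|T_l(2t-1)\|\le6^l$ this proves (b).

For (c), use the classical univariate representations $\pi(y)=\sigma_0(y)-y\sigma_1(y)$ on $(-\infty,0]$ and $\pi(y)=(y-\alpha)\sigma_1(y)+(1-y)\sigma_2(y)$ on $[\alpha,1]$. Substitute $y=g$, and note that $1\pm g\in\cQ_d$ by (a).
\end{proof}

The exact transport of $q$ over time $s$ is $e^{s\cL}q$. It need not exist on all of $K$, since trajectories may blow up. We therefore advance in short steps and truncate each step. The norm grows enormously from one step to the next, but the defect of each step can be made far smaller than the inverse of the norm \emph{at that step}. This is formalized in the following Lemma.

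\begin{lemma}\label{lem:transport}
Let $\cD=\cL$ or $\cD=-\cL$, and let $r\ge1$. Let $q\in\R[t,x]$ satisfy $\deg q\le r$ and $\|q\|\le e^r$. Then there is a polynomial $q_s=\sum_{l\le Cr}c_l(s)\cD^lq$, of total degree at most $Cr$ in $(s,t,x)$, such that $q_0=q$ and
\[
\|q_s\|\le e^{Cr},\qquad\|(\partial_s-\cD)(q_s^2)\|\le e^{-r}\qquad\forall\,s\in[0,1].
\]
For fixed $d$ one can take $C=e^{O(L)}$.
\end{lemma}
\begin{proof}
\emph{One step.} For an atom $a$ of degree $j$, (\ref{eq:L}) gives
\[
\|\cD^la\|\le L^l\,j(j+d)\cdots(j+(l-1)d)\le(dL)^l\,l!\,2^{j+l},\qquad \deg\cD^la\le j+ld .
\]
With $\kappa:=2^{d+1}dL$ it follows that
\begin{equation}\label{eq:lie}
\|\cD^lP\|_R\le l!\,\kappa^l\|P\|_{2R},\qquad R\in\{1,2\}.
\end{equation}
Let $M:=\lceil4\kappa\rceil\ge64$, $h:=1/M$ and $E_J(s):=\sum_{l\le J}s^l\cD^l/l!$. For $|s|\le2h$ the series $e^{s\cD}P$ converges absolutely in the completion for $\|\cdot\|_R$, and
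\begin{equation}\label{eq:tail}
\|E_J(s)P\|_R,\ \|e^{s\cD}P\|_R\le2\|P\|_{2R},\qquad\|(e^{s\cD}-E_J(s))P\|_R\le2^{-J}\|P\|_{2R}.
\end{equation}

\emph{Successive steps.} Put $r_0:=\lceil3r\rceil+M^2$ and $r_i:=(11d)^ir_0$. Starting from $y_0:=q$, define for $0\le i\le M$
\[
P_i(s):=E_{10r_i}(s-ih)\,y_i,\qquad y_{i+1}:=P_i((i+1)h).
\]
By induction $\deg y_i\le r_i$ and $\|y_i\|_4\le e^{r_i}$. Indeed, $\deg y_{i+1}\le(1+10d)r_i$, and therefore $\|y_{i+1}\|_4\le2^{(1+10d)r_i}\|y_{i+1}\|_2\le e^{r_{i+1}}$ by (\ref{eq:tail}).

We have $(\partial_s-\cD)E_J(s)=-s^J\cD^{J+1}/J!$. Thus (\ref{eq:lie}) and (\ref{eq:tail}) give
\begin{equation}\label{eq:near}
\|P_i(s)\|\le2e^{r_i},\qquad\|(\partial_s-\cD)P_i(s)\|\le e^{-5r_i}\qquad\text{for }|s-ih|\le h.
\end{equation}
For arbitrary $s\in[0,1]$, both norms are at most $(10r_i+1)\kappa^{10r_i+1}e^{r_i}\le e^{Mr_M}$.

Let $\Delta_i:=P_{i+1}-P_i$, and let $s=(i+1)h-\tau$ with $\tau\in[0,h]$. By (\ref{eq:tail}), $P_i(s)$ is within $2^{-10r_i}e^{r_i}$ of $e^{(h-\tau)\cD}y_i=e^{-\tau\cD}e^{h\cD}y_i$. The latter is within $2\|e^{h\cD}y_i-y_{i+1}\|_2\le2\cdot2^{-10r_i}e^{r_i}$ of $e^{-\tau\cD}y_{i+1}$. This in turn is within $2^{-10r_{i+1}}e^{r_{i+1}}$ of $P_{i+1}(s)$. Hence
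\begin{equation}\label{eq:overlap}
\|\Delta_i(s)\|\le e^{-5r_i}\qquad\text{for }s\in[ih,(i+1)h].
\end{equation}

\emph{Gluing.} Let $N:=64M^3r_M$; the choice of $r_0$ ensures $N\le e^{r_0}$. For $0\le i<M$, let $\chi_i(s)$ be the probability that a binomial variable with parameters $(N,s)$ is at least $(i+\frac12)hN$. This is a polynomial of degree at most $N$ with $\chi_i(0)=0$. Its derivative is $N$ times a point probability of the binomial law with parameters $(N-1,s)$, so $0\le\chi_i'\le N$ on $[0,1]$. Put $\eta:=e^{-Nh^2/8}=e^{-8Mr_M}$. By Hoeffding's inequality, $\chi_i\le\eta$ on $[0,ih]$, $1-\chi_i\le\eta$ on $[(i+1)h,1]$, and $\chi_i'\le N\eta$ on both intervals. Define
\[
q_s:=P_0(s)+\sum_{i<M}\chi_i(s)\Delta_i(s).
\]
This polynomial has the required form and degree, and $q_0=q$.

On $[ih,(i+1)h]$ we have $q_s=P_i+\chi_i\Delta_i+\rho$, where $\|\rho\|$ and $\|(\partial_s-\cD)\rho\|$ are at most $2M(N+1)\eta\,e^{Mr_M}\le e^{-5r_M}$. By (\ref{eq:near}) and (\ref{eq:overlap}),
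\[
\|q_s\|\le3e^{r_i},\qquad\|(\partial_s-\cD)q_s\|\le(N+2)e^{-5r_i}\le2e^{-4r_i}.
\]
Since $\partial_s-\cD$ is a derivation, $\|(\partial_s-\cD)(q_s^2)\|\le12e^{-3r_i}\le e^{-r}$.
\end{proof}

\section{LMI relaxations}

In this section we locate the source of the curse of dimensionality and remove it. Written for several constraint polynomials, the conditions imposed in \cite{inner} on a polynomial $v(t,x)$ of degree at most $2k$ are
\begin{equation}\label{barrier}
-\cL v\in\cQ_k(g_X),\qquad v\in\cQ_k(g_X,-g_{X,j}),\qquad v(1,\cdot)\in\cQ_k(g_X,-g_{T,j})\qquad\forall j.
\end{equation}
They imply
\begin{equation}\label{sound}
\{x\in X\::\: v(0,x)<0\}\subset X_0 .
\end{equation}
Indeed, $v$ remains negative along a trajectory starting in this set. The trajectory can therefore neither reach a zero of some $g_{X,j}$ nor end with some $g_{T,j}\le0$.

\subsection{Volume objective}

Given a measure $\nu$ on $X$, consider the problem
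\begin{equation}\label{dlmi}
\begin{array}{rcll}
d_k^*&=&\inf&\int w\,d\nu\\
&&\mathrm{s.t.}&(\ref{barrier}),\quad w\in\cQ_k(g_X),\quad w-v(0,\cdot)-1\in\cQ_k(g_X),
\end{array}
\end{equation}
where $w\in\R[x]$. Each feasible point gives the inner approximation $X_{0k}:=\{x\in X: w(x)<1\}$. The hierarchy of \cite{inner} takes for $\nu$ the Lebesgue measure on $X$. It was observed there that a tight constraint set speeds up convergence. In high dimension a loose one is fatal, whatever the dynamics.

\begin{theorem}\label{thm:curse}
There is an absolute constant $c>0$ with the following property. Let $X$ be star-shaped about the origin, let $X_0\subset\frac12X$, and let $\nu$ be the Lebesgue measure on $X$. If $1\le k\le cn$, then $w\equiv1$ is the only optimal $w$ in (\ref{dlmi}), and so $X_{0k}=\emptyset$.
\end{theorem}
\begin{proof}
The pair $(v,w)=(0,1)$ is feasible. Take any feasible $w$ and any ray from the origin. Parametrize linearly by $s\in[0,1)$ the part of the ray in $X$, and let $P(s)$ be the restriction of $w-1$. By (\ref{sound}), $P\ge0$ on $[1/2,1]$. Expansion in the Legendre polynomials of $[3/4,1]$ gives $\max_{[0,1]}|P|\le A^k\int_{3/4}^1P\,ds$ with an absolute constant $A$. Therefore
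\[
\int_0^1P(s)s^{n-1}ds\ \ge\ \big((3/4)^{n-1}-A^k(1/2)^{n-1}\big)\int_{3/4}^1P\,ds .
\]
For $k\le cn$ this is positive unless $P\equiv0$. Integration over the rays gives $\int(w-1)\,d\nu>0$ unless $w\equiv1$.
\end{proof}

\subsection{Margin constraints}

We now discard $w$ and the objective. Instead we ask $v$ to certify that it is negative on $X_0^\delta$, which leads to the LMI feasibility problem
\begin{equation}\label{mlmi}
\begin{array}{ll}
\mathrm{find}&v\\
\mathrm{s.t.}&(\ref{barrier}),\quad 1+\cL v\in\cQ_k(g_X-\delta),\quad-2-v(1,\cdot)\in\cQ_k(g_X-\delta,\,g_T-\delta).
\end{array}
\end{equation}
Here $\delta$ is subtracted from each entry of a tuple. To solve (\ref{mlmi}), we attach to each constraint a square which is large where the constraint fails and tiny where it holds with margin. We then add up the transports of these squares.

\begin{lemma}\label{lem:barrier}
Let $\delta,\varepsilon\in(0,1/2]$. For some $k\le C\delta^{-1/2}\log\frac{m}{\delta\varepsilon}$ there is $b\in\cQ_k$ with $\|b\|\le e^k$ such that
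\begin{gather*}
-\cL b\in\cQ_k,\qquad b-1\in\cQ_k(-g_{X,j}),\qquad b(1,\cdot)-1\in\cQ_k(-g_{T,j})\qquad\forall j,\\
\varepsilon+\cL b\in\cQ_k(g_X-\delta),\qquad\varepsilon-b(1,\cdot)\in\cQ_k(g_X-\delta,\,g_T-\delta).
\end{gather*}
\end{lemma}
\begin{proof}
Let $c:=dL$ and
\[
\pi(y):=T_N\Big(\frac{1+\delta-2y}{1-\delta}\Big)\Big/\,T_N\Big(\frac{1+\delta}{1-\delta}\Big).
\]
Then $\pi\ge1$ on $(-\infty,0]$. The denominator is at least $\frac12e^{2N\sqrt\delta}$, so $|\pi|$ and $|\pi'|$ are at most $8N^2e^{-2N\sqrt\delta}$ on $[\delta,1]$. With $N=\lceil C\delta^{-1/2}\log\frac m{\delta\varepsilon}\rceil$ we get
\begin{equation}\label{eq:small}
2c\,(\pi^2+\pi'^2)\le\frac{\varepsilon}{2m}\qquad\text{on }[\delta,1].
\end{equation}
The polynomials $P_j:=\pi(g_{X,j})$, $\tilde P_j:=\pi'(g_{X,j})$ and $H_j:=\pi(g_{T,j})$ have degree at most $dN$ and norm $e^{O(N)}$. Apply Lemma~\ref{lem:transport} to each of them, with $\cD=\cL$ and $r$ a large constant multiple of $N$. Set
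\[
b:=\sum_jP_j^2+c\sum_j\int_0^{1-t}\big(P_{j,s}^2+\tilde P_{j,s}^2\big)\,ds+\sum_jH_{j,1-t}^2+\frac\varepsilon4(1-t).
\]
All polynomials and certificates below have degree at most $CN$, and $\|b\|\le e^{CN}$ by Lemma~\ref{lem:cert}(b).

The substitution $s=\theta(1-t)$ shows that each integral is $1-t$ times an SOS. Hence $b$ and $b-P_j^2$ belong to $\cQ$. Moreover $b(1,\cdot)=\sum_jP_j^2+\sum_jH_j^2$. The assertions about $b-1$, $b(1,\cdot)-1$ and $\varepsilon-b(1,\cdot)$ now follow from Lemma~\ref{lem:cert}(c) and (\ref{eq:small}).

For any polynomial $S_s(t,x)$ we have
\[
\cL\int_0^{1-t}S_s\,ds=-S_0+\int_0^{1-t}(\cL-\partial_s)S_s\,ds,\qquad\cL(S_{1-t})=\big((\cL-\partial_s)S_s\big)\big|_{s=1-t}.
\]
Consequently
\[
-\cL b=\sum_j\Gamma_j+\frac\varepsilon4-\rho(t;t,x),\qquad\Gamma_j:=c(P_j^2+\tilde P_j^2)-2P_j\tilde P_j\,\cL g_{X,j},
\]
where $\|\rho(\tau;\cdot)\|\le2cm\,e^{-r}$ for $\tau\in[0,1]$. By the choice of $r$ and Lemma~\ref{lem:cert}(b), $\varepsilon/4\pm\rho(t;t,x)\in\cQ$. By (\ref{eq:L}) and Lemma~\ref{lem:cert}(a), $c\pm\cL g_{X,j}\in\cQ$. Therefore
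\[
\Gamma_j=\tfrac12(c-\cL g_{X,j})(P_j+\tilde P_j)^2+\tfrac12(c+\cL g_{X,j})(P_j-\tilde P_j)^2\in\cQ,
\]
which proves $-\cL b\in\cQ$. Exchanging the two squares shows that $2c(P_j^2+\tilde P_j^2)-\Gamma_j\in\cQ$. Finally,
\[
\varepsilon+\cL b=\Big(\frac\varepsilon4+\rho\Big)+\sum_j\Big(2c(P_j^2+\tilde P_j^2)-\Gamma_j\Big)+\Big(\frac\varepsilon2-2c\sum_j(P_j^2+\tilde P_j^2)\Big),
\]
and the last term is in $\cQ(g_X-\delta)$ by (\ref{eq:small}) and Lemma~\ref{lem:cert}(c).
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Every solution $v$ of LMI problem (\ref{mlmi}) satisfies
\[
X_0^\delta\subset\{x\in X\::\: v(0,x)<0\}\subset X_0 .
\]
Under Assumption~\ref{ass} the problem is feasible whenever
\[
k\ \ge\ C\,\delta^{-1/2}\log(m/\delta).
\]
The constant $C$ depends only on $d$ and $L$, and $C=e^{O(L)}$ for fixed $d$.
\end{theorem}
\begin{proof}
The second inclusion is (\ref{sound}). Along a trajectory from $x_0\in X_0^\delta$ we have $\cL v\ge-1$ and $v(1,x(1))\le-2$, so $v(0,x_0)\le-1$. A solution is $v=3(b-1)$, with $b$ given by Lemma~\ref{lem:barrier} for $\varepsilon=1/3$. The constant is polynomial in $d$, $L$ and the constant of Lemma~\ref{lem:transport}.
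\end{proof}

Suppose that $X$ is the ball and that the target is defined by one polynomial, as in the Van der Pol example of \cite{inner}. Then $m=2$, the order does not depend on $n$, and the LMI has size polynomial in $n$. On the cube with $m=n^{O(1)}$ the size is $n^{O(\log n)}$. The next Corollary makes it polynomial for sparse networks, with no assumption on cycles or treewidth.

\begin{corollary}\label{cor:network}
Let $K$ be the cube and consider a graph on $\{1,\ldots,n\}$ of maximum degree at most $\Delta$. Assume that $f_i$ involves only $t$, $x_i$ and the neighbors of $x_i$, and that each constraint involves only one vertex and its neighbors. Then (\ref{mlmi}) remains feasible when its monomial bases are restricted to explicit sets of size $(m/\delta)^{C'/\sqrt\delta}$, where $C'$ depends only on $d$, $L$ and $\Delta$.
\end{corollary}
\begin{proof}
Let $q$ be a polynomial in the constraint attached to vertex $i$. By induction on $l$, the state variables of each monomial of $\cL^lq$ lie in the closed neighborhood of a connected set of at most $l+1$ vertices containing $i$. The proof of Lemma~\ref{lem:barrier} uses only $l\le CN$. It multiplies only boundedly many such polynomials, all attached to the same constraint. The certificates of Lemma~\ref{lem:cert} for a monomial involve no further state variables.

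After enlarging $C$ in Theorem~\ref{thm:main}, it therefore suffices to keep the monomials of degree at most $2k$ whose state variables lie in the closed neighborhood of a connected set of at most $k$ vertices. Each such set is traced by a walk of length at most $2k$, so there are at most $n(\Delta+1)^{2k}$ of them. Each contributes at most $2^{(\Delta+3)k+1}$ monomials, and $n\le m$.
\end{proof}

\subsection{Volume objective on a box}

Problem (\ref{dlmi}) can also be kept as it is, provided that $\nu$ describes initial states of which a reasonable fraction lies in $X_0^\delta$. Since $\varepsilon$ enters the next bound through a logarithm, this fraction may even be quasi-polynomially small.

\begin{theorem}\label{thm:box}
Let $K$ be the cube, and let $\nu$ be the uniform probability measure on an axis-parallel box $B\subset X$ with sides of length at least $\delta$. Let $\varepsilon\in(0,1/2]$. If $k\ge C\delta^{-3}\log^3\frac m{\delta\varepsilon}$, then
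\[
1-\nu(X_0)\ \le\ d_k^*\ \le\ 1-\nu(X_0^\delta)+\varepsilon .
\]
Every $\varepsilon$-optimal solution of (\ref{dlmi}) then satisfies $\nu(X_0\setminus X_{0k})\le\nu(X_0\setminus X_0^\delta)+2\varepsilon$.
\end{theorem}
\begin{proof}
Every feasible $w$ satisfies $\int w\,d\nu\ge1-\nu(X_{0k})$ and $X_{0k}\subset X_0$. Hence only the upper bound on $d_k^*$ needs proof. Take $b$ and its order $k_1$ from Lemma~\ref{lem:barrier}, with parameters $\delta/3$ and $\varepsilon^2$. Then $0\le b(0,\cdot)\le e^{k_1}$ on $K$, and $b(0,\cdot)\le2\varepsilon^2$ on $X_0^{\delta/3}$. Put $\eta:=\varepsilon e^{-k_1}$.

\emph{Smoothing.} The Bernstein--Durrmeyer kernel on $[0,1]$ draws $J$ from the binomial law with parameters $(N,x)$, and then returns the $(J+1)$-st smallest of $N+1$ independent uniform variables. Its eigenfunctions are the Legendre polynomials. The eigenvalue in degree $j\le N$ is $\prod_{i=1}^j\frac{N-i+1}{N+i+1}\le(\frac N{N+2})^j$, and the remaining eigenvalues vanish \cite{derriennic}. Apply this kernel independently on each side of $B$, and let $G(x)$ be the probability that $x$ is sent into $X_0^{2\delta/3}$.

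By Hoeffding's inequality, applied to both stages, some coordinate moves by more than $\gamma$ with probability at most $4ne^{-N\gamma^2/8}$. Take $\gamma:=\delta/(3de^{dL})$ and $N:=\lceil8\gamma^{-2}\log(4n/\eta)\rceil$. In the maximum norm on $K$, the vector field is $dL$-Lipschitz and the constraints are $d$-Lipschitz. By Gronwall's inequality, a displacement of size $\gamma$ lowers the margin by at most $\delta/3$. Thus $G\ge1-\eta$ on $B\cap X_0^\delta$ and $G\le\eta$ on $B\setminus X_0^{\delta/3}$.

Let $q$ be the $L^2(\nu)$ projection of $G$ on the polynomials of degree at most $l:=\lceil(N+2)\log(1/\eta)\rceil$. The eigenvalue bound gives $\int(G-q)^2d\nu\le\eta^2$. The orthonormal Legendre expansion of $q$ has at most $(n+1)^l$ terms with coefficients in $[-1,1]$, so $\|q\|\le(Cn/\delta)^l$. Also $l\le C\delta^{-3}\log^2\frac m{\delta\varepsilon}$.

\emph{A feasible pair.} Apply Lemma~\ref{lem:transport} to $q$, with $\cD=-\cL$ and $r=C\delta^{-3}\log^3\frac m{\delta\varepsilon}$. Let $Q(t,x):=q_t(t,x)$ and
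\[
v:=\frac{(b-1)Q^2}{\varepsilon}+\varepsilon(1-t),\qquad w:=(1-q)^2+2\varepsilon+\frac{b(0,\cdot)\,q^2}{\varepsilon}.
\]
We have $\cL(Q^2)=((\partial_s+\cL)(q_s^2))|_{s=t}$ and $\|b\|\le e^{k_1}$. Hence $\varepsilon-(b-1)\cL(Q^2)/\varepsilon\in\cQ$ by Lemma~\ref{lem:cert}(b). Adding $-Q^2\cL b/\varepsilon\in\cQ$ gives $-\cL v\in\cQ$. The other conditions in (\ref{barrier}) are inherited from $b-1$. Moreover $w\in\cQ$ and
\[
w-v(0,\cdot)-1=q^2+(q-\varepsilon)^2/\varepsilon .
\]
All degrees are at most $Cr$.

\emph{Its cost.} We have $\int(1-q)^2d\nu\le1-\nu(X_0^\delta)+4\eta$. From $q^2\le2G^2+2(q-G)^2$ we get $\int b(0,\cdot)q^2d\nu\le4\varepsilon^2+4e^{k_1}\eta^2\le8\varepsilon^2$. Hence $\int w\,d\nu\le1-\nu(X_0^\delta)+14\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/14$ finishes the proof.
\end{proof}

\section{Time-varying inputs}

In this section $K$ is the cube and the vector field $f(t,x,u)$ is affine in an input $u\in U:=[-1,1]^p$. In Assumption~\ref{ass}, the norm $\|f_i\|$ now counts all coefficients in $(t,x,u)$. The sets $X_0$ and $X_0^\delta$ are defined by requiring their conditions for \emph{every} measurable input. The polynomials $1-u_i^2$ are added to the generators of $\cQ$. Conditions (\ref{barrier}) still imply (\ref{sound}); see \cite{xfz} for LMIs of this type.

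The idea is to average a high power over all piecewise constant inputs. An integration by parts with respect to the first input value compares the actual input with the average, at a cost proportional to $p$. The result is stated for arbitrary path constraints $\gamma_j$.

\begin{lemma}\label{lem:robust}
Let $\gamma_1,\ldots,\gamma_m\in\R[t,x]$ have degree at most $d$ and norm at most one. Let $\delta\in(0,1/2]$ and $\theta:=3^{-d}/4$. There are $N,k\le C\delta^{-4}(p+\log2m)$ and $b\in\R[t,x]$ such that
\[
-\cL b\in\cQ_k,\qquad b-\beta\in\cQ_k,\qquad\text{where}\quad\beta:=\sum_j(1-\theta\gamma_j)^{2N}.
\]
Moreover, $b(0,x_0)\le\delta$ whenever all trajectories from $x_0$ stay in $K$ and satisfy $\gamma_j(t,x(t))\ge\delta$ for all $j$ and all $t\in[0,1]$.
\end{lemma}
\begin{proof}
Write $\xi:=(t,x)$ and $F:=(1,f)$, so that $\cL=F\cdot\nabla$. Let $M:=\lceil2d\,7^dL\rceil$ and $H:=1/M$. A step $h$ with $H/h\in\mathbb N$ and the integer $N$ will be chosen in Step 6. Until then, $C$ is independent of both. The norm of a polynomial vector is the largest norm of an entry, and in $\|\cdot\|_R$ only the variables $\xi$ carry the weight $R$.

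We use the following standard \emph{step polynomials}. Given an interval of bounded length, a subinterval of length $\ell$ and $\eta\le1/2$, there is a polynomial of degree $O(\ell^{-1}\log(1/\eta))$ with values in $[0,1]$ on the interval, at least $1-\eta$ to the left of the subinterval and at most $\eta$ to its right. Jackson's theorem gives this for $\eta=1/3$, and composition with a binomial tail gives the general case.

\emph{Step 1: tame polynomials.} Introduce variables $z\in\R^{n+1}$. Let $\cM$ be the cone of SOS combinations of $1$, $9-\xi_i^2$, $1-z_i^2$ and $1-u_i^2$. By Lemma~\ref{lem:cert}(a) after rescaling, $\|q\|_3-q\in\cM$ for every $q$. An element of $\cM$ that does not involve $z$ belongs to $\cQ$. Call $P\in\R[\xi]$ \emph{$\Lambda$-tame} if it is an SOS and
\[
\Lambda P-z\cdot\nabla P\in\cM .
\]
The polynomial $\beta$ is $dN$-tame. Indeed, for $y=1-\theta\gamma_j$ we have
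\[
dNy^{2N}-z\cdot\nabla y^{2N}=dNy^{2N-2}\big(y^2-\tfrac2d\,y\,z\cdot\nabla y\big),
\]
and the bracket is within $13/16$ of $1$ in the norm $\|\cdot\|_3$.

Let $\psi$ be a step polynomial for $[4,6]\subset[0,16]$ with $\eta=h/4$, and let $\sigma(y):=\int_0^y\psi(\tau^2)d\tau$. Then $\deg\sigma=O(\log(1/h))$. On $[-4,4]$ we have $|\sigma|\le3$ and $|\sigma'|\le1$, and on $[-2,2]$ we have $|\sigma(y)-y|\le h$. Put $\hat P:=P\circ\sigma$, with $\sigma$ applied to each coordinate. If $P$ is $\Lambda$-tame and $\Phi,E$ are polynomial vectors, then
\begin{equation}\label{eq:subst}
\|\Phi\|_3\le4,\quad\|E\|_3\le\alpha\quad\Longrightarrow\quad\alpha\Lambda\hat P(\Phi)-E\cdot\nabla\hat P(\Phi)\in\cM .
\end{equation}
To see this, substitute $\sigma(\Phi_i)$ for $\xi_i$ and $\sigma'(\Phi_i)E_i/\alpha$ for $z_i$ in the certificate of $P$. The generators are sent into $\cM$, because $4\pm\Phi_i$ and $1-E_i^2/\alpha^2$ belong to $\cM$, while $9-\sigma^2$ and $1-\sigma'^2$ are nonnegative on $[-4,4]$. We also have
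\begin{equation}\label{eq:jump}
e^{\Lambda h}\hat P-P\in\cQ .
\end{equation}
Indeed, let $z=(\xi-\sigma(\xi))/h$ and $\xi^\tau=\xi-\tau hz$ for $\tau\in[0,1]$. The univariate polynomials $1-z_i^2$ and $9-(\xi_i^\tau)^2$ are nonnegative on $[-1,1]$. Hence
\[
\frac{d}{d\tau}\,e^{\Lambda h\tau}P(\xi^\tau)=he^{\Lambda h\tau}(\Lambda P-z\cdot\nabla P)(\xi^\tau)\in\cQ,
\]
and we integrate over $\tau$.

\emph{Step 2: Euler maps.} Let $s=lh+s'\in[0,H]$ with $0\le s'\le h$, and let $a=(a_0,\ldots,a_l)\in U^{l+1}$. We treat $s$ and $a$ as numerical parameters. Define
\[
\Phi(\xi):=\Psi\big(\xi+s'F(\xi,a_0)\big),
\]
where $\Psi$ is the composition of $l$ Euler steps of length $h$ with inputs $a_1,\ldots,a_l$. If $\|Y\|_6\le7$, then $\|F(Y,a_i)\|_6\le7^dL$, and the Jacobian $DF(Y,a_i)$ multiplies the norm $\|\cdot\|_6$ of a vector by at most $d\,7^dL$. Induction over the steps gives $\|\Phi-\xi\|_6\le1$. It also shows that $D\Phi$ and $D\Psi(\xi+s'F(\xi,a_0))$ multiply this norm by at most $e^{1/2}<2$. Since $F$ is affine in the input, the chain rule gives
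\begin{equation}\label{eq:euler}
(\cL-\partial_s)\Phi-\frac1{s'}(u-a_0)\cdot\nabla_{a_0}\Phi=s'\,D\Psi\;DF(\xi,a_0)\,F(\xi,u).
\end{equation}

Let $\Pi$ delete the terms of degree greater than $J$ in $\xi$, where $J=O(\log(1/h))$ satisfies $J2^{-J}\le h$. Put $\tilde\Phi:=\Pi\Phi$. Comparing the weights $3$ and $6$, we get
\[
\|\tilde\Phi\|_3\le4,\qquad\|\Phi-\tilde\Phi\|_3\le h,\qquad\|D\tilde\Phi\,z\|_3\le3,\qquad\|(\cL-\partial_s)\tilde\Phi\|_3\le C .
\]
The same comparison bounds $(\cL\Pi-\Pi\cL)\Phi=(I-\Pi)\cL\Phi-\cL(\Phi-\tilde\Phi)$ by $Ch$ in $\|\cdot\|_3$. Since $\Pi$ commutes with $\partial_s$ and $\nabla_{a_0}$, equation (\ref{eq:euler}) yields
\begin{equation}\label{eq:E}
(\cL-\partial_s)\tilde\Phi=\frac1{s'}(u-a_0)\cdot\nabla_{a_0}\tilde\Phi+E,\qquad\|E\|_3\le Ch.
\end{equation}

\emph{Step 3: averaging.} For a $\Lambda$-tame $P$, let $S_sP$ be the average of $Z:=\hat P(\tilde\Phi)$ over $a\in U^{l+1}$. It is an SOS, it is continuous and piecewise polynomial in $s$, and $S_0P=\hat P$. By (\ref{eq:subst}) with $E=D\tilde\Phi\,z$, it is $3\Lambda$-tame. If $\alpha$ denotes the $i$-th coordinate of $a_0$, then
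\[
\int_{-1}^1Z\,d\alpha-\int_{-1}^1(u_i-\alpha)\,\partial_\alpha Z\,d\alpha=(1-u_i)Z|_{\alpha=1}+(1+u_i)Z|_{\alpha=-1}.
\]
The right-hand side belongs to $\cM$ because $Z$ is an SOS. For $s'\ge h^2$ we sum over $i\le p$ and use (\ref{eq:E}) and (\ref{eq:subst}). For $s'<h^2$ we apply (\ref{eq:subst}) directly to $(\cL-\partial_s)\tilde\Phi$. The result is
\begin{equation}\label{eq:kappa}
\big(\kappa(s)+\partial_s-\cL\big)S_sP\in\cQ,\qquad
\kappa(s):=\begin{cases}C\Lambda,&s'<h^2,\\ C\Lambda h+p/s',&s'\ge h^2.\end{cases}
\end{equation}

\emph{Step 4: iteration.} Let $P_0:=\beta$ and $P_{i+1}:=S_HP_i$ for $i<2M$. All these polynomials are $\Lambda$-tame with $\Lambda:=3^{2M}dN$. Extend $\kappa$ periodically, and define $W_0:=\beta$ and
\[
W_s:=e^{\omega(s)}S_{s-iH}P_i,\qquad\omega(s):=(i+1)\Lambda h+\int_0^s\kappa,\qquad s\in(iH,(i+1)H].
\]
By (\ref{eq:kappa}), $(\partial_s-\cL)W_s\in\cQ$ for all but finitely many $s\in[0,2]$. By (\ref{eq:jump}), the jumps $W_{iH+}-W_{iH}$ belong to $\cQ$. Summing over the $2/h$ small steps gives
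\begin{equation}\label{eq:omega}
\omega(2)\le CNh+2p\,h^{-1}\log(1/h).
\end{equation}
Each of the $2M$ substitutions multiplies the degrees of the polynomials and of their certificates by at most $C\log^2(1/h)$. It increases the logarithm of the norm by at most $C\log(1/h)\deg P_i$. Our choice of $N$ will ensure $\omega(2)\le CN$. Hence all degrees so far, as well as $\log\|W_s\|$, are bounded by $k_0:=CN\log^C(1/h)$.

\emph{Step 5: the polynomial $b$.} Let $\psi$ now be a step polynomial for $[1,1+h]\subset[0,3]$ with $\eta=e^{-Ck_0}$, and let $\chi:=4\psi^2$. Define
\[
b:=\beta+L\Lambda\int_0^2\chi(t+s)W_s\,ds+\frac\delta2(1-t).
\]
Clearly $b-\beta\in\cQ$. Integration by parts in $s$ gives
\begin{align*}
-\cL b={}&(L\Lambda\beta-\cL\beta)+L\Lambda(\chi(t)-1)\beta+\Big(\frac\delta2-L\Lambda\,\chi(t+2)W_2\Big)\\
&+L\Lambda\sum_{i<2M}\chi(t+iH)(W_{iH+}-W_{iH})+L\Lambda\int_0^2\chi(t+s)(\partial_s-\cL)W_s\,ds .
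\end{align*}
Each term belongs to $\cQ$. For the first, use tameness with $z=F/L$. For the second, use $\chi\ge1$ on $[0,1]$. For the third, use Lemma~\ref{lem:cert}(b) and the choice of $\eta$; we shall have $k_0\ge N\ge1/h\ge1/\delta$. For the last two, use Step 4 and the fact that $\chi$ is a square. All degrees are at most $Ck_0/h$.

\emph{Step 6: the value at $x_0$.} Let $x_0$ be as in the statement and $s\le1+h$. Then $e^{-\omega(s)}W_s(0,x_0)$ is an average of values $\beta(\hat\xi)$. Each $\hat\xi$ is obtained from $(0,x_0)$ by the Euler scheme for some piecewise constant input, over a time $s$ and with steps at most $h$. The scheme is interrupted by at most $2M$ truncations and $2M$ applications of $\sigma$. Each of these moves the point by at most $h$ as long as it lies in $[-2,2]^{n+1}$.

The exact trajectory $\xi(\cdot)$ stays in $[-1,1]^{n+1}$ up to time $1$. For small $h$, the discrete Gronwall inequality therefore keeps the scheme in $[-2,2]^{n+1}$ and gives $|\hat\xi-\xi(\min(s,1))|_\infty\le Ch$.

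Choose $h$ of the order of $\delta$, so small that $\gamma_j(\hat\xi)\ge\delta/2$ and that the first term in (\ref{eq:omega}) is at most $N\theta\delta/2$. Then $\beta(\hat\xi)\le me^{-N\theta\delta}$. The range $s>1+h$ contributes at most $\delta/4$ to $b(0,x_0)$, by the choice of $\eta$. Therefore
\[
b(0,x_0)\le CNm\exp\big(-N\theta\delta/2+2p\,h^{-1}\log(1/h)\big)+3\delta/4 .
\]
This is at most $\delta$ for $N:=\lceil C\delta^{-2}\log(1/\delta)(p+\log2m)\rceil$. The resulting order is at most $C\delta^{-3}\log^C(2/\delta)(p+\log2m)$, which is within the stated bound.
\end{proof}

\begin{theorem}\label{thm:robust}
If $k\ge C\delta^{-4}(p+\log2m)$, then conditions (\ref{barrier}) have a solution $v$ with
\[
X_0^\delta\subset\{x\in X\::\: v(0,x)<0\}\subset X_0 .
\]
\end{theorem}
\begin{proof}
Let $c:=dL$. The function $g_{T,j}+c(1-t)$ does not increase along trajectories in $K$. It is therefore at least $\delta$ along every trajectory from $X_0^\delta$. Apply Lemma~\ref{lem:robust} to the polynomials $g_{X,j}$ and $(g_{T,j}+c(1-t))/(1+2c)$, with margin $\delta/(1+2c)$. Then $v:=b-1$ is negative on $\{0\}\times X_0^\delta$, and it satisfies (\ref{barrier}) by Lemma~\ref{lem:cert}(c).
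\end{proof}

Unlike Theorem~\ref{thm:main}, this statement concerns one solution rather than all of them. In particular, any given state in $X_0^\delta$, or any finite set of such states, is certified by one LMI of this order. The Lemma also applies to the unmodified hierarchy of \cite{lhpt} for optimal control.

\begin{corollary}\label{cor:ocp}
Let $\varphi\in\R[x]$ have degree at most $d$ and $\|\varphi\|\le1$. Assume that no trajectory from $x_0$ leaves $K$ on $[0,1]$. Let $J^*:=\inf_{u(\cdot)}\varphi(x(1))$ and
\[
J_k:=\sup\{v(0,x_0)\::\:\deg v\le2k,\ \ \cL v\in\cQ_k,\ \ \varphi-v(1,\cdot)\in\cQ_k\}.
\]
Then $0\le J^*-J_k\le C\,((p+1)/k)^{1/4}$ for all $k\ge C(p+1)$, independently of $n$.
\end{corollary}
\begin{proof}
Integrating $\cL v\ge0$ along trajectories gives $J_k\le J^*$. Let $c:=dL$. Apply Lemma~\ref{lem:robust} to the single polynomial $(\varphi-J^*+\delta+c(1-t))/(3+2c)$, with margin $\delta/(3+2c)$. Then $v:=J^*-\delta-2b$ satisfies $\cL v\in\cQ$ and $v(0,x_0)\ge J^*-3\delta$.

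Now $\varphi-J^*+\delta+2\beta(1,\cdot)$ is a univariate polynomial in $\varphi$. It is nonnegative on $[-1,1]$, since there $\varphi-J^*+\delta\ge-2$, and $\beta(1,\cdot)\ge1$ wherever $\varphi-J^*+\delta\le0$. Hence $\varphi-v(1,\cdot)\in\cQ$ by Lemma~\ref{lem:cert}(c). The order is at most $C\delta^{-4}(p+1)$.
\end{proof}

\section{Examples}

In this section we give three systems showing that our bounds cannot be improved. In each of them $X$ is the open cube, defined by its generators. We say that a polynomial $P$ \emph{separates} if $P<0$ on $X_0^\delta$ and $P\ge0$ on $X\setminus X_0$. The lower bounds hold for every separating polynomial, whether or not it has an SOS certificate.

\subsection{Positive orthant}

Take $f=0$ and $g_{T,i}=x_i$ for $i\le n$, so that $m=2n$, $d=2$ and $L=1$. The following bound matches Theorem~\ref{thm:main} up to a constant factor. Its proof starts with the symmetrization of \cite{mp}.

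\begin{theorem}\label{thm:orthant}
Let $\delta\le1/4$, and let $n\ge\delta^{-2}$ exceed an absolute constant. Then every separating polynomial has degree at least $\frac1{16}\delta^{-1/2}\log n$.
\end{theorem}
\begin{proof}
Let $P$ separate and have degree at most $k$. After averaging over permutations, $P$ is symmetric. Change each variable affinely so that $[\delta,1/2]$ becomes $[-1,1]$ and $0$ becomes $y_0:=(1+2\delta)/(1-2\delta)$. Then $P$ is a function of $\sum_i\mathbf T(y_i)$, where $\mathbf T:=(T_1,\ldots,T_k)$.

We claim that every $z\in\R^k$ with $|z|_\infty\le l/(4k)-2k$ is a sum of $l$ points of $\mathbf T([-1,1])$. For $|c|_\infty\le1/(4k)$, the function $(1+2\sum_jc_j\cos j\phi)/\pi$ is a positive probability density on $[0,\pi]$. Its quantiles $\phi_i(c)$ at the levels $i/l$, $1\le i\le l$, are continuous in $c$. Under this density $\cos j\phi$ has mean $c_j$, and its total variation is $2j$. Hence $E(c):=\sum_i\mathbf T(\cos\phi_i(c))-lc$ satisfies $|E(c)|_\infty\le2k$. By Brouwer's theorem the map $c\mapsto(z-E(c))/l$ has a fixed point, which proves the claim.

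Suppose that $T_k(y_0)+2k\le(n-1)/(4k)$. Apply the claim with $(l,z)=(n,0)$ and with $(l,z)=(n-1,-\mathbf T(y_0))$. It shows that $P$ takes the same value at a point of $[\delta,1/2]^n\subset X_0^\delta$ and at a point of $X$ with a zero coordinate. This is impossible. Since $T_k(y_0)\le e^{4k\sqrt\delta}$, we conclude that
\[
n-1<4k\big(e^{4k\sqrt\delta}+2k\big).
\]
If $k\le\frac1{16}\delta^{-1/2}\log n$, the right-hand side is $O(n^{1/2}\log^2n)$, a contradiction.
\end{proof}

\subsection{Chain of quadratic systems}

Consider the system
\[
\dot x_0=0,\qquad\dot x_i=6r\,\big(-x_i+4x_{i-1}^2-\tfrac12\big),\quad 1\le i\le r,
\]
with $g_T=x_r$ and $\delta=1/4$. It is a chain with bounded coefficients observed over the horizon $6r$, and $L=33r$. It shows that the constant of Theorem~\ref{thm:main} must be exponential in $L$.

\begin{theorem}
Every separating polynomial has degree at least $2^{L/33}$.
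\end{theorem}
\begin{proof}
With $y=2x$ and the time $\tau=6rt$, the equations read $dy_i/d\tau=-y_i+T_2(y_{i-1})$. They preserve $[-1,1]^{r+1}$. Start from $(y_0,0,\ldots,0)$ and let $E_i:=|y_i-T_{2^i}(y_0)|$. Then $dE_i/d\tau\le-E_i+4E_{i-1}$ almost everywhere, and by induction $E_i\le8^ie^{-\tau/2}$. At the final time $E_r\le1/2$. The initial states with $y_0=\cos(j\pi/2^r)$, $0\le j\le2^r$, thus lie alternately in $X_0^\delta$ and in $X\setminus X_0$. They lie on a line, along which a separating polynomial plus a small positive constant changes sign $2^r$ times.
\end{proof}

\subsection{Integrators with a parity target}

The last example uses random parity constraints, as in the SOS lower bounds of \cite{schoenebeck}. The states are $x\in\R^{6p}$ and $y\in\R^p$, and
\[
\dot x=0,\qquad\dot y=u/2,\qquad g_T=\frac1{17}\Big(\frac38-\frac1{6p}\sum_{i=1}^{6p}x_i\,(2y)^{S_i}\Big).
\]
Here $z^S:=\prod_{j\in S}z_j$, and each $S_i\subset\{1,\ldots,p\}$ has at most four elements. Thus $d=5$ and $L=1$. We take $\delta=1/136$. Together with Theorem~\ref{thm:orthant}, the next result shows that both terms of $p+\log2m$ in Theorem~\ref{thm:robust} are needed.

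\begin{theorem}
The sets $S_i$ can be chosen so that every separating polynomial has degree greater than $p/1100$.
\end{theorem}
\begin{proof}
Form each $S_i$ by drawing four independent uniform indices and keeping those that occur an odd number of times. If $l$ given sets have an empty symmetric difference, their $4l$ indices can be matched in equal pairs. This has probability at most $(4l/p)^{2l}$. For $1\le l\le p/1100$ we have $\binom{6p}l(4l/p)^{2l}\le4^{-l}$. We can therefore choose the sets so that no such subfamily exists. For uniform $z\in\{\pm1\}^p$, any $l\le p/1100$ of the signs $z^{S_i}$ are then independent and uniform.

Since $2^pe^{-6p/8}<1$, Hoeffding's inequality provides $s\in\{\pm1\}^{6p}$ with $\frac1{6p}\sum_is_iz^{S_i}\le\frac12$ for all $z\in\{\pm1\}^p$. By multilinearity the same bound holds on $[-1,1]^p$.

Take $y(0)=0$ and $z\in\{\pm1\}^p$. The state with $x_i=z^{S_i}/2$ is not in $X_0$, because the input $u\equiv z$ makes $g_T$ negative at the final time. The state with $x_i=s_iz^{S_i}/2$ is in $X_0^\delta$. A polynomial of degree at most $p/1100$ has the same average over these two families, so it cannot separate.
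\end{proof}

\section{Conclusion}

For polynomial systems of bounded degree and norm, the order needed to certify the ROA up to a margin is governed by the margin, the horizon, the number of inputs and the logarithm of the number of constraints. The number of states plays no further role. The exponential cost of the original hierarchy comes from its volume objective, and the modification that removes it is still a single LMI.

These are complexity bounds, and we have not tested the modified LMI numerically. The constants are large, and they are necessarily exponential in the horizon. We do not claim that the exponents in Theorem~\ref{thm:box}, or the dependence on $\delta$ in Theorem~\ref{thm:robust} and Corollary~\ref{cor:ocp}, are optimal.

Natural next questions are these exponents, the dynamical conditions under which the dependence on the horizon becomes polynomial, and the passage from Theorem~\ref{thm:main} on the ball to evolution equations with an unbounded linear part.

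\end{document}
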